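# Chain of Thought Provably Reverses Facts in Associative Memories at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on "A is B" usually cannot retrieve A from B. It has remained open whether reasoning at test time can remove this *reversal curse* by any means better than checking candidates one by one. The obstruction has been attributed to the key–value form in which facts are stored. We settle the question for linear associative memories.

Suppose that gradient descent on the squared loss stores $N$ facts with Gaussian embeddings in a $d\times k$ matrix, and that a reasoning step evaluates this matrix once, in the forward direction. We prove that reversing a fact takes $(2+o(1))(N/d)\ln(N/k)$ steps. Above this threshold an efficient procedure has accuracy tending to one, and below it every procedure has accuracy tending to zero. The result holds when $N$ is polynomially larger than $d$ and $k$, up to the capacity of the Hebbian rule. If the steps must run in parallel, the threshold is $2(N/d)\ln N$, and a single softmax attention head attains it. Both procedures run the memory in its easy direction and read the resulting scratchpad with inputs and outputs exchanged.

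**Keywords:** reversal curse, chain of thought, associative memory, test-time computation, sharp thresholds

## 1 Introduction

Large language models store many facts in their weights, but access to these facts is directional. A model that has learned to complete a name with a description often cannot produce the name from the description (Berglund et al., 2024). Allen-Zhu and Li (2023) found that such inverse search fails even with chain of thought (CoT).

The theory of this phenomenon concerns training. Zhu et al. (2024) trace it to an asymmetry of gradient updates. Known remedies modify the data (Golovneva et al., 2024; Ma et al., 2026) or the objective (Jeon et al., 2026), so they do not help with facts that are already stored. Chaudhry et al. (2026) recently tried reasoning at test time instead. Their models improved on reversal only by generating candidates and verifying them, and they hypothesized that the rigid structure of key–value memory is responsible. This leaves two questions.

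- *Reversal without enumeration.* Can reasoning invert a fact from a forward-only memory in far fewer steps than there are candidates?
- *The cost of reversal.* How many steps are necessary, and does it matter whether later steps can use the results of earlier ones?

### 1.1 Reverse recall from an associative memory

We study these questions for linear associative memories (Kohonen, 1972), a standard model of factual storage in transformers (Meng et al., 2022; Nichani et al., 2025). A matrix $W\in\mathbb R^{d\times k}$ maps name embeddings to descriptions. Applying $W^\top$ gives reverse recall, as in Kosko (1988), but a forward pass can only apply $W$. Checking every candidate takes $N$ steps, and reading the whole matrix takes $k$.

Our starting point is an idea of Yang, Huang, Liang and Chi (2025). To find a root-to-goal path in a tree, their transformer first walks in the easy direction, from goal to root. It writes each edge to a scratchpad with its endpoints exchanged and without rounding to a token. Attention over this scratchpad then walks in the hard direction.

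We apply this idea to facts held in weights. Here there is no path to follow, since the name to start from is the unknown. However, an unrounded output of the memory is a mixture of all stored descriptions. A few such outputs, filed under exchanged keys and values, suffice to reverse almost every fact.

### 1.2 Our contributions

Define
$$T_{\rm par}=\frac{2N}{d}\ln N,\qquad T_{\rm seq}=\frac{2N}{d}\ln\frac Nk .$$

- *Construction.* One softmax head reverses almost all facts from $(1+o(1))T_{\rm par}$ parallel lookups. Two rounds of lookups reduce the cost of one question to $(1+o(1))T_{\rm seq}$ (Theorems 1 and 2).
- *Optimality.* Both thresholds are exact, including their constants. The lower bounds allow unlimited computation, depth and precision (Theorem 3).
- *Other memories.* Every memory that is linear in its stored descriptions needs $\Omega(N/d)$ steps, however nonlinear it is in its input. The maximum-margin memory associated with cross-entropy training can be reversed in $O((N/d)\ln N)$ steps (Theorems 4 and 5).

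For example, when $d=k=N^{2/3}$, the optimal cost is $(\frac23+o(1))N^{1/3}\ln N$. Parallel lookups cost three times as much, reading the matrix costs $N^{2/3}$, and generate-and-verify costs $\Theta(N)$. Key–value storage thus makes reversal polynomially expensive, but much cheaper than enumeration.

### 1.3 Related work

**Theory of the reversal curse.** Zhu et al. (2024), Ma et al. (2026) and Jeon et al. (2026) study when training makes a reversed answer directly available. Nichani et al. (2025) and Giorlandino et al. (2026) study how many facts a memory can recall in the forward direction. To our knowledge, the number of reasoning steps needed for reverse recall has not been determined before.

**Computing without the transpose.** Recovering $W^\top$ by correlating random inputs with their outputs is the weight-mirror mechanism of Akrout et al. (2019). Our readouts use the same correlation. Boullé et al. (2024) and Halikias et al. (2026) study operator learning and linear algebra from forward products alone. Our task is to identify one stored item, which can be done well before $W$ can be approximated.

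**Adaptive sparse recovery.** Projecting each output onto the queried description gives a one-sparse recovery problem with relative signal energy about $d/N$. For unrestricted measurements, this literature gives $O((N/d)\log N)$ non-adaptive measurements, $O((N/d)\log\log N)$ adaptive ones, and an $\Omega(N/d)$ lower bound (Indyk et al., 2011; Arias-Castro et al., 2013; Price and Woodruff, 2013). Theorem 4 is an analogue of that lower bound.

A memory confines the measurements to a random $k$-dimensional subspace, and Theorem 3 shows that this changes the order of the adaptive cost. Davenport et al. (2016) found limits on adaptivity for finite measurement ensembles. Our two-round procedure follows the screen-then-refine principle of Haupt et al. (2011). Our converse uses likelihood-ratio moments, as in Arimoto (1973) and the matrix-query bounds of Simchowitz et al. (2018).

**Notation.** Write $[N]=\{1,\dots,N\}$. For a matrix $G$, $G_i$ is its $i$-th column, $G_S$ consists of the columns in $S$, and $\|G\|$ is the operator norm. The coordinate vectors of $\mathbb R^k$ are $b_1,\dots,b_k$. In other spaces they are $\mathbf 1_i$, and $\mathbf 1$ is the all-ones vector. Limits are taken as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$.

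## 2 Formulation

**Facts.** Fact $i\in[N]$ pairs a name embedding $e_i\sim\mathcal N(0,I_k)$ with a description $u_i\sim\mathcal N(0,I_d)$. All these vectors are independent. Let $E=(e_1,\dots,e_N)$ and $U=(u_1,\dots,u_N)$.

**Memory.** Run gradient descent from zero on $\frac1{2N}\sum_i\|We_i-u_i\|^2$, with step size $0<\eta\le N/\|E\|^2$. After any number $j\ge1$ of steps,
$$W=UE^\top M,\qquad M=\frac\eta N\sum_{l=0}^{j-1}\Big(I-\frac\eta NEE^\top\Big)^l\succ0. \tag{1}$$
We use only that $M$ is invertible and depends on $E$ alone. The Hebbian rule $M=I$, ridge regression and least squares are therefore also covered.

**Reverse recall.** An index $a$ is drawn uniformly from $[N]$, independently of the facts. A *reasoner* receives $E$ and the question $u=u_a$. At each step $t=1,\dots,T$ it makes a *lookup*: it chooses $x_t\in\mathbb R^k$ and observes $Wx_t$. It then outputs a name. Its choices may be arbitrary measurable, randomized functions of what it has seen. It is *non-adaptive* if it chooses all lookups before observing any answer. Its *accuracy* is the probability, over all randomness, that it outputs $a$.

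This includes any transformer whose only parameter depending on $U$ is $W$, and which applies $W$ once per token. Its chain of thought may be discrete or continuous.

The other descriptions are part of what was learned, so the reasoner has access to them only through $W$. Some restriction of this kind is needed when arithmetic is exact. Given the list of all descriptions, one generic lookup would almost surely distinguish all $N!$ assignments.

**Assumption 1 (superposition below capacity).** For a constant $\kappa\in(0,1)$,
$$\max\{d,k\}\le N^{1-\kappa}\qquad\text{and}\qquad dk\ge(2+\kappa)N\ln N .$$

Up to the slack $\kappa$, the second condition says that the Hebbian memory recalls a typical fact in the forward direction. Indeed, by Lemma 1 with $U$ and $E$ exchanged, the correct description has normalized score about $\sqrt{dk/N}$, and its best competitor about $\sqrt{2\ln N}$. Assumption 1 also implies $\min\{d,k\}\ge N^\kappa$.

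## 3 Construction of Reasoners

### 3.1 Construction for non-adaptive reasoning

For $t\le T\le k$, look up $x_t=M^{-1}b_t$ and receive
$$y_t=Wx_t=\sum_{i=1}^N E_{t,i}\,u_i .$$
Store the output $y_t$ as a key, and the input, in the form $b_t=Mx_t$, as its value. With $Y=(y_1,\dots,y_T)$ and a key–query matrix $B\in\mathbb R^{d\times d}$, one attention head computes
$$h=\sum_{t=1}^T b_t\,\mathsf{softmax}(Y^\top Bu)_t-\frac1T\sum_{t=1}^Tb_t,\qquad \widehat a=\arg\max_i\,\langle e_i,h\rangle. \tag{2}$$
The subtracted vector is a fixed bias.

**Theorem 1 (Reversal with one head).** *Under Assumption 1, fix $\epsilon\in(0,\kappa)$ and let $T=\lceil(2+\epsilon)(N/d)\ln N\rceil$. For $B=\beta I_d$ with $0<\beta\le N^{-2}$, the reasoner (2) has accuracy $1-o(1)$.*

The scratchpad does not depend on the question. The same $T$ entries therefore answer a $1-o(1)$ fraction of all $N$ reverse questions w.h.p. The head can also be trained on independent synthetic facts, without a reversed statement of any fact on which it is tested.

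**Proposition 1 (Training the head).** *Let $2\le T\le k$, and let $\mathcal L(B)$ be the population cross-entropy of the logits $E^\top h$ with label $a$. One gradient step of size $\eta'$ from $B=0$ gives $B=\eta'(1-1/T)(1-1/N)I_d$. For $0<\eta'\le N^{-2}$, this matrix has the form required in Theorem 1.*

### 3.2 Construction for adaptive reasoning

A shorter scratchpad cannot single out the answer, but it can narrow the candidates to somewhat fewer than $k$ names. Their embeddings span a small part of the input space. A second round of lookups confined to this span decides among them at negligible cost.

**Theorem 2 (Reversal in two rounds).** *Under Assumption 1, for every fixed $\epsilon\in(0,\kappa)$ there is a reasoner with accuracy $1-o(1)$ that makes at most $(2+\epsilon)(N/d)\ln(N/k)$ lookups. It uses two rounds of lookups and polynomially many arithmetic operations.*

## 4 Optimality and Extensions

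### 4.1 Lower bounds for reverse recall

**Theorem 3 (Sharpness of both thresholds).** *Under Assumption 1, fix $\epsilon\in(0,2)$.*

1. *Every reasoner with $T\le(2-\epsilon)(N/d)\ln(N/k)$ has accuracy $o(1)$.*
2. *Every non-adaptive reasoner with $T\le(2-\epsilon)(N/d)\ln N$ has accuracy $o(1)$.*

In particular, any number of rounds is asymptotically no better than two. The proof shows that, however the lookups are chosen, only about $k$ names can receive noticeably more than an equal share of them. For every other name, the evidence accumulates at about $d/(2N)$ nats per step at most. The reasoner needs about $\ln(N/k)$ nats to bring the correct name into the favored set.

### 4.2 Other memories and learning rules

Call a memory *value-linear* if a lookup $x$ returns $\sum_i z_i(x)u_i$, where the map $z$ is independent of $(U,a)$. Examples include kernel regression, a trained output layer on arbitrary frozen features, and softmax key–value memories with fixed keys.

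**Theorem 4 (Value-linear memories).** *For all $N,d,T$ and every value-linear memory, the accuracy of any reasoner is at most*
$$\frac{2}{\sqrt N}+2\sqrt{\frac{(d+1)T}{N}} .$$
*If every $z(x)$ has at most $s$ nonzero entries, the accuracy is also at most $(sT+1)/N$.*

The case $s=1$ covers generate-and-verify, in which a step returns the clean description of one proposed name. The gain in Section 3 thus comes from the interference between stored facts, which clean retrieval discards.

For cross-entropy training, gradient descent is biased toward the maximum-margin solution (Soudry et al., 2018),
$$W^\star=\arg\min\big\{\|W\|_F:\ \langle u_i-u_j,We_i\rangle\ge1\ \text{ for all } i\ne j\big\}. \tag{3}$$
Here the descriptions form the output vocabulary, so we give the reasoner their unordered set.

**Theorem 5 (Maximum-margin memories).** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Under Assumption 1 with $dk\ge CN\ln N$, problem (3) is feasible w.h.p., and a reasoner using $C(N/d)\ln N$ lookups of $W^\star$ and polynomially many arithmetic operations has accuracy at least $1-\delta-o(1)$.*

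We do not prove a matching lower bound in this last setting.

## 5 Conclusion

For a linear associative memory trained on the squared loss, a fact can be reversed without retraining in $(2+o(1))(N/d)\ln(N/k)$ reasoning steps, and no faster. The procedure records unrounded forward outputs and uses them as keys. Our results concern Gaussian embeddings and memory modules, and do not cover deep transformers trained end to end. Lower bounds for a known output vocabulary at finite precision remain open.

## References

- Akrout, Wilson, Humphreys, Lillicrap and Tweed (2019). Deep learning without weight transport. *NeurIPS*.
- Allen-Zhu and Li (2023). Physics of language models: Part 3.2, knowledge manipulation. arXiv:2309.14402.
- Arias-Castro, Candès and Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Arimoto (1973). On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*.
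- Berglund et al. (2024). The reversal curse: LLMs trained on "A is B" fail to learn "B is A". *ICLR*.
- Boullé, Halikias, Otto and Townsend (2024). Operator learning without the adjoint. *JMLR*.
- Chaudhry, Thiagarajan and Lampinen (2026). Improving latent generalization using test-time compute. arXiv:2604.01430.
- Davenport, Massimino, Needell and Woolf (2016). Constrained adaptive sensing. *IEEE Trans. Signal Process.*
- Giorlandino, Goldt and Maillard (2026). Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.
- Golovneva, Allen-Zhu, Weston and Sukhbaatar (2024). Reverse training to nurse the reversal curse. *COLM*.
- Halikias, Hochstenbach and Townsend (2026). Transpose-free linear algebra. arXiv:2606.01335.
- Haupt, Castro and Nowak (2011). Distilled sensing. *IEEE Trans. Inf. Theory*.
- Indyk, Price and Woodruff (2011). On the power of adaptivity in sparse recovery. *FOCS*.
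- Jeon, Shin, Kim, Lee and No (2026). A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133.
- Kohonen (1972). Correlation matrix memories. *IEEE Trans. Comput.*
- Kosko (1988). Bidirectional associative memories. *IEEE Trans. Syst. Man Cybern.*
- Ma, Huang, Zhu and Sojoudi (2026). Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470.
- Meng, Bau, Andonian and Belinkov (2022). Locating and editing factual associations in GPT. *NeurIPS*.
- Nichani, Lee and Bietti (2025). Understanding factual recall in transformers via associative memories. *ICLR*.
- Price and Woodruff (2013). Lower bounds for adaptive sparse recovery. *SODA*.
- Simchowitz, El Alaoui and Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Soudry, Hoffer, Nacson, Gunasekar and Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
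- Vershynin (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Yang, Huang, Liang and Chi (2025). Multi-head transformers provably learn symbolic multi-step reasoning via gradient descent. arXiv:2508.08222.
- Zhu et al. (2024). Towards a theoretical understanding of the "reversal curse" via training dynamics. *NeurIPS*.

## A Construction Analysis

We use three standard Gaussian estimates throughout (Vershynin, 2010).

- **(G1)** A $p\times q$ standard Gaussian matrix with $p\ge q$ has expected operator norm at most $\sqrt p+\sqrt q$. With probability at least $1-2\exp(-\tau^2/2)$, all its singular values are within $\sqrt q+\tau$ of $\sqrt p$.
- **(G2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $\exp(-\tau^2/2)$.
- **(G3)** Let $x,x'$ be fixed and let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors, with $m\ge\ln N$. By Bernstein's inequality, for an absolute constant $C_0$ and with probability at least $1-N^{-3}$,
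$$\Big|\frac1m\sum_t\langle x,\gamma_t\rangle\langle x',\gamma_t\rangle-\langle x,x'\rangle\Big|\le C_0\|x\|\|x'\|\sqrt{\frac{\ln N}m}.$$

Set $g=U^\top u/\|u\|$. For every $x\in\mathbb R^k$, equation (1) gives
$$\langle u,WM^{-1}x\rangle=\|u\|\,\langle Eg,x\rangle. \tag{4}$$
Each lookup therefore provides one linear measurement of $Eg$. The following lemma describes the scores obtained from a block of its coordinates.

**Lemma 1 (Scores).** *Under Assumption 1, let $G$ be a fixed block of $r$ rows of $E$, with $rd/N\to\infty$. Let $v=Gg$ and $c=G^\top v/\|v\|$. There is a vector $\xi\sim\mathcal N(0,I_N)$, independent of $U$, $a$ and the other rows of $E$ jointly, such that w.h.p.*
$$c_a=(1+o(1))\sqrt{rd/N},\qquad \max_{i\ne a}|c_i-\xi_i|=o(1).$$

*Proof.* Condition on $(U,a)$, and put $\widehat g=g/\|g\|$ and $w=G\widehat g$. Then $w\sim\mathcal N(0,I_r)$ is independent of $G(I-\widehat g\widehat g^\top)$. With an additional independent $\zeta\sim\mathcal N(0,1)$, define
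$$\xi=(I-\widehat g\widehat g^\top)G^\top\frac w{\|w\|}+\zeta\widehat g .$$
Given $U$, $a$, $w$ and the other rows of $E$, this vector has law $\mathcal N(0,I_N)$. Moreover,
$$c=\xi+(\|w\|-\zeta)\widehat g .$$

Now $g_a=\|u\|$, and the other entries of $g$ are independent standard Gaussians. Since $d=o(N)$, w.h.p.
$$\widehat g_a=(1+o(1))\sqrt{d/N},\qquad \max_{i\ne a}|\widehat g_i|\le2\sqrt{\ln N/N},\qquad \|w\|-\zeta=(1+o(1))\sqrt r.$$
The claims follow because $r\le N^{1-\kappa}$ and $\xi_a=o(\sqrt{rd/N})$ w.h.p. ∎

### A.1 Proof of Theorem 1

Assumption 1 gives $N^\kappa\le T\le k$ for large $N$. Apply Lemma 1 to the first $T$ rows $G$ of $E$. W.h.p.,
$$c_a\ge\sqrt{(2+\epsilon/2)\ln N},\qquad \max_{i\ne a}c_i\le\sqrt{2\ln N}+o(1). \tag{5}$$
It remains to show that the head computes these scores.

By (4), $Y^\top Bu=\lambda v$ with $\lambda=\beta\|u\|$. Let $J=I-\mathbf 1\mathbf 1^\top/T$. The first $T$ coordinates of $h$ are a positive multiple of $J\exp(\lambda v)$, and the others vanish. W.h.p., $\|u\|\le2\sqrt d$, $\|v\|\le2\sqrt{NT}$ and $\max_i\|G_i\|\le2\sqrt T$. In particular $\lambda\|v\|=o(1)$, so
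$$\exp(\lambda v)=\mathbf 1+\lambda v+\rho,\qquad \|\rho\|\le\lambda^2\|v\|^2 .$$
Up to a common positive factor, $\langle e_i,h\rangle$ thus equals
$$c_i-\frac{\langle G_i,\mathbf 1\rangle}{\sqrt T}\cdot\frac{\langle\mathbf 1,v\rangle}{\sqrt T\,\|v\|}+\frac{\langle G_i,J\rho\rangle}{\lambda\|v\|}.$$

In the second term, the first factor is at most $2\sqrt{\ln N}$ in absolute value for all $i$ w.h.p. The second factor is at most $2\sqrt{\ln N/T}$ in absolute value w.h.p., because $v/\|v\|$ is uniform on the sphere. Their product is $o(1)$. The third term has absolute value at most $8\beta T\sqrt{Nd}=o(1)$. By (5), $\widehat a=a$ w.h.p. ∎

### A.2 Proof of Proposition 1

The sample gradient is bounded by a polynomial in the Gaussian entries, so we may differentiate under the expectation. At $B=0$ we have $h=0$, and the Jacobian of the attention softmax is $J/T$. Writing $\overline G=\frac1N\sum_iG_i$, we obtain
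$$-\nabla\mathcal L(0)=\frac1T\,\mathbb E\big[YJ(G_a-\overline G)\,u_a^\top\big].$$
Since $Y=UG^\top$, every vector $x$ determined by $(E,a)$ satisfies $\mathbb E[Yx\,u_a^\top\mid E,a]=\langle G_a,x\rangle I_d$. Finally, $\mathbb E\langle G_a,J(G_a-\overline G)\rangle=(T-1)(1-1/N)$. ∎

### A.3 Proof of Theorem 2

Set
$$r=\Big\lceil\Big(2+\frac\epsilon2\Big)\frac Nd\ln\frac Nk\Big\rceil,\qquad n=\Big\lfloor\frac{k}{\ln^2N}\Big\rfloor,\qquad T'=\lceil N/d\rceil .$$
The two rounds use $r$ and $T'$ lookups. Their sum is within the stated budget for large $N$.

**Step 1: forming a shortlist.** Look up $M^{-1}b_1,\dots,M^{-1}b_r$. By (4), the reasoner can compute the scores $c$ of Lemma 1 for the first $r$ rows. Let $S$ consist of the $n$ names with the highest scores.

Put $\tau=\sqrt{2\ln(N/n)}$. The expected number of indices with $\xi_i>\tau$ is at most $N\exp(-\tau^2/2)/\tau=o(n)$. Hence w.h.p. fewer than $n$ incorrect names score above $\tau+1$. Since $\ln(N/k)\ge\kappa\ln N$, we have $\ln(N/n)=(1+o(1))\ln(N/k)$. Lemma 1 then gives $c_a>\tau+1$ w.h.p. Thus $a\in S$ w.h.p.

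**Step 2: the remaining rows separate the shortlist.** Let $G'$ consist of the other $r'=k-r$ rows, and let $v',c',\xi'$ be the corresponding vectors in Lemma 1. Write $\mu^2=r'd/N$. Assumption 1 and $\epsilon<\kappa$ give $r'=\Omega(k)$ and
$$\mu^2\ge(2+\kappa)\ln N-(2+\kappa)\ln(N/k)=(2+\kappa)\ln k .$$
Also, $\mu^2\le kN^{-\kappa}=o(n)$. The set $S$ is independent of $\xi'$, so w.h.p.
$$c'_a=(1+o(1))\mu,\qquad \max_{i\in S\setminus\{a\}}c'_i\le\sqrt{\tfrac2{2+\kappa}}\,\mu+o(1),\qquad \|c'_S\|^2\le2n. \tag{6}$$
It therefore suffices to estimate every $c'_i$, $i\in S$, with error $o(\mu)$.

**Step 3: estimating the scores.** Let $\Pi$ project onto the column span of $G'_S$, and put $p=\Pi v'/\|v'\|$. Then $G_S'^\top p=c'_S$. The set $S$ is independent of $G'$ and $n=o(r')$. By (G1), w.h.p. the smallest singular value of $G'_S$ is at least $\sqrt{r'}/2$, and its columns have norm at most $2\sqrt{r'}$. Together with (6), this gives
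$$\|G'_i\|\,\|p\|\le6\sqrt n\qquad(i\in S).$$

Draw independent $\gamma_1,\dots,\gamma_{T'}\sim\mathcal N(0,I_{r'})$ and look up $x_t=M^{-1}(0,\Pi\gamma_t)$. Output the name $i\in S$ that maximizes $\sum_t\langle G'_i,\gamma_t\rangle\langle u,Wx_t\rangle$. By (4), these sums are a common positive multiple of
$$\widehat c_i=\frac1{T'}\sum_t\langle G'_i,\gamma_t\rangle\langle p,\gamma_t\rangle .$$
By (G3), w.h.p.
$$\max_{i\in S}|\widehat c_i-c'_i|^2=O\Big(\frac{n\ln N}{T'}\Big)=O\Big(\frac{dk}{N\ln N}\Big)=o(\mu^2),$$
where the last step uses $r'=\Omega(k)$. By (6), the output is $a$ w.h.p. ∎

## B Lower Bound Analysis

Consider a value-linear memory and condition on its coefficient map. A lookup then chooses $z$ from a fixed set $\mathcal Z\subseteq\mathbb R^N$ and returns $Uz$. For the memory (1), $\mathcal Z$ is the row space of $E$.

For a subspace $F$, the *leverage* of name $i$ is $\ell_i(F)=\|\mathrm{Proj}_F\mathbf 1_i\|^2$. Leverages increase with $F$ and sum to $\dim F$. Given $\sigma\in[0,1)$, we say that $F$ *exposes* $i$ if $\ell_i(F)>\sigma$. A run exposes $i$ if the span of its $T$ coefficient vectors does.

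The first lemma shows that an unexposed name is hard to recognize, and hence also hard to select for exposure. Its proof is in Appendix B.3.

**Lemma 2 (Exposure).** *Suppose every span of at most $T$ vectors of $\mathcal Z$ exposes at most $n$ names. Let $\theta\in(0,1]$ and $K=\exp\big(\frac{\theta d\sigma}{2(1-\sigma)}\big)$. Every reasoner with $T$ lookups satisfies*
$$\Pr(a\text{ is exposed})\le K(n/N)^{\theta/(1+\theta)}, \tag{7}$$
$$\Pr(a\text{ is output but not exposed})\le KN^{-\theta/(1+\theta)}. \tag{8}$$
*If $\sigma=0$, the right-hand sides can be replaced by $n/N$ and $1/N$.*

The second lemma limits exposure in a Gaussian row space. It holds for all subspaces at once, so it applies to adaptive reasoners. Its proof is in Appendix B.4.

**Lemma 3 (Few names have high leverage).** *Under Assumption 1, fix $\delta>0$ and let $T\le k$ with $T/\ln N\to\infty$. W.h.p., every subspace of the row space of $E$ with dimension at most $T$ gives leverage above $(1+\delta)T/N$ to fewer than $\lceil k\ln N\rceil$ names.*

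### B.1 Proof of Theorem 3

Let $\Lambda=\ln(N/k)$ in part 1 and $\Lambda=\ln N$ in part 2. By adding unused lookups, we may assume $T=\lfloor(2-\epsilon)(N/d)\Lambda\rfloor$. Then $T\le k$ and $T/\ln N\to\infty$.

Set $\sigma=(1+\epsilon/4)T/N$, $n=\lceil k\ln N\rceil$ and $\theta=\epsilon/8$. Condition on an $E$ for which Lemma 3 holds with $\delta=\epsilon/4$. Since $\sigma=o(1)$, for large $N$ we have
$$\ln K\le\theta(1-\epsilon/4)\Lambda,\qquad \frac\theta{1+\theta}\ge\theta(1-\epsilon/8).$$

For part 1, $\ln(N/n)=(1-o(1))\Lambda$. Both (7) and (8) are therefore at most $\exp(-(\epsilon^2/64-o(1))\Lambda)=o(1)$, and their sum bounds the accuracy.

For part 2, the exposed set depends only on $E$, $u$ and the reasoner's randomness. These are jointly independent of $a$, so $a$ is exposed with probability at most $n/N=o(1)$. The bound (8) is at most $N^{-\epsilon^2/64}$. ∎

### B.2 Proof of Theorem 4

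Take $\sigma=1/(d+1)$ and $\theta=1$, so that $K=\exp(1/2)<2$. The leverages sum to at most $T$, so at most $(d+1)T$ names are exposed. Adding (7) and (8) gives the first bound. For the second, take $\sigma=0$. Only the at most $sT$ names in the supports of the lookups can be exposed. ∎

### B.3 Proof of Lemma 2

Fix the reasoner's randomness. Let $P_i$ be the experiment in which $u=u_i$. Let $Q$ be the experiment in which $u\sim\mathcal N(0,I_d)$ is independent of $U$. Fix a name $i$.

**Step 1: an auxiliary run with leverage exactly $\sigma$.** Append $T+1$ independent standard Gaussian columns to $U$, and pad coefficient vectors with zeros. We define orthonormal vectors $q_1,\dots,q_{T+1}\in\mathbb R^{N+T+1}$ with answers $y_t=Uq_t$.

Simulate the reasoner, and *stop* it just before the first lookup that would expose $i$. Suppose it is still running at step $t$, and its vector $z_t$ is outside the span of $z_1,\dots,z_{t-1}$. Then let $q_t$ be the normalized component of $z_t$ orthogonal to that span. In every other case with $t\le T$, let $q_t=\mathbf 1_{N+t}$. Until the stop, $y_1,\dots,y_t$ determine the answer $Uz_t$, so the simulation is faithful.

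Let $\ell=\sum_{t\le T}q_{t,i}^2\le\sigma$ and $\alpha=\sqrt{(\sigma-\ell)/(1-\ell)}$. Define
$$q_{T+1}=\alpha\,\frac{\mathbf 1_i-\sum_{t\le T}q_{t,i}q_t}{\sqrt{1-\ell}}+\sqrt{1-\alpha^2}\;\mathbf 1_{N+T+1}.$$
This is a unit vector orthogonal to the previous ones, and $\sum_{t\le T+1}q_{t,i}^2=\sigma$. Each $q_t$ is a function of $(u,y_1,\dots,y_{t-1})$.

**Step 2: the likelihood ratio.** Given $u$ and the earlier answers, $U$ is a Gaussian matrix conditioned on the linear equations observed so far. This follows by induction on $t$, since $q_t$ is determined by the past. The density of $(u,y_1,\dots,y_{T+1})$ at any point can therefore be computed as if the vectors $q_t$ used at that point had been fixed in advance.

Write $\varphi_\nu$ for the density of $\mathcal N(0,\nu I_d)$, and let $m=\sum_{t\le T+1}q_{t,i}y_t$. For fixed orthonormal $q_t$, the answers are independent standard Gaussians, and $u_i$ given the answers has law $\mathcal N(m,(1-\sigma)I_d)$. Thus the densities under $Q$ and $P_i$ are
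$$\varphi_1(u)\prod_t\varphi_1(y_t)\qquad\text{and}\qquad\varphi_{1-\sigma}(u-m)\prod_t\varphi_1(y_t).$$
The likelihood ratio is $L=\varphi_{1-\sigma}(u-m)/\varphi_1(u)$. If $\sigma=0$, then $L=1$.

**Step 3: its moments.** Under $Q$, for each $\omega\in\mathbb R^d$, the process
$$\exp\Big(\sum_{j\le t}q_{j,i}\langle\omega,y_j\rangle-\frac{\|\omega\|^2}2\sum_{j\le t}q_{j,i}^2\Big)$$
is a martingale given $u$. Hence $\mathbb E_Q[\exp\langle\omega,m\rangle\mid u]=\exp(\sigma\|\omega\|^2/2)$. It follows that $m\sim\mathcal N(0,\sigma I_d)$ independently of $u$.

For $\sigma>0$, $L$ is therefore the likelihood ratio between $d$ standard Gaussian pairs with correlation $\sqrt\sigma$ and $d$ independent pairs. The covariance matrix of a correlated pair has eigenvalues $1\pm\sqrt\sigma$. Under $\mathcal N(0,1)$, the $(1+\theta)$-th moment of the likelihood ratio of $\mathcal N(0,\nu)$ is $\nu^{-\theta/2}(1+\theta-\theta\nu)^{-1/2}$. Multiplying over the eigenvalues gives
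$$\mathbb E_QL^{1+\theta}=\big[(1-\sigma)^\theta(1-\theta^2\sigma)\big]^{-d/2}\le K^{1+\theta}.$$
The inequality uses $-\ln(1-x)\le x/(1-\sigma)$ for $0\le x\le\sigma$.

**Step 4: averaging over names.** Let $A_i$ be the event that the original run exposes $i$. Let $A'_i$ be the event that it outputs $i$ without exposing it. The auxiliary transcript determines both events, since $A_i$ occurs exactly when the simulation is stopped. By Hölder's inequality,
$$P_i(A_i)\le K\,Q(A_i)^{\theta/(1+\theta)},\qquad P_i(A'_i)\le K\,Q(A'_i)^{\theta/(1+\theta)} .$$
Under $Q$ the original run does not depend on $i$, so $\sum_iQ(A_i)\le n$ and $\sum_iQ(A'_i)\le1$. Averaging over $i$ and applying Jensen's inequality proves (7) and (8). When $\sigma=0$, $P_i$ and $Q$ agree on both events, which gives the last claim. ∎

### B.4 Proof of Lemma 3

Every subspace in question is contained in the column span $F$ of $E^\top X$, for some $X\in\mathbb R^{k\times T}$ with orthonormal columns. By (G1), w.h.p. $EE^\top\succeq(1-o(1))NI_k$. Uniformly in $X$ and $i$,
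$$\ell_i(F)=e_i^\top X(X^\top EE^\top X)^{-1}X^\top e_i\le(1+o(1))\frac{\|X^\top e_i\|^2}N. \tag{9}$$

Let $n=\lceil k\ln N\rceil$. For $|S|=n$, define $f(E_S)=\max_X\|X^\top E_S\|_F$. This function is 1-Lipschitz in the Frobenius norm. It is at most $\sqrt T\|E_S\|$, so its mean is at most $\sqrt T(\sqrt n+\sqrt k)$. Apply (G2) and a union bound over at most $N^n$ sets. With probability at least $1-N^{-n}$, every such $S$ satisfies
$$f(E_S)\le\sqrt T(\sqrt n+\sqrt k)+2\sqrt{n\ln N}=(1+o(1))\sqrt{nT}.$$
By (9), any $n$ names have total leverage at most $(1+o(1))nT/N$. They cannot all have leverage above $(1+\delta)T/N$. ∎

## C Maximum-Margin Analysis

### C.1 Proof of Theorem 5

**Step 1: the norm of $W^\star$.** Let $H=UE^\top/(dk)$, so that
$$\langle u_j,He_i\rangle=\frac1{dk}\sum_l\langle u_j,u_l\rangle\langle e_l,e_i\rangle .$$
The following estimates hold w.h.p. for all $i,j$. Since $\min\{d,k\}\ge N^\kappa$, the terms with $l\in\{i,j\}$ contribute $1+o(1)$ if $i=j$, and $o(1)$ otherwise. For the other terms, apply (G3) with $\gamma_l=(u_l,e_l)$, $x=(u_j,0)$ and $x'=(0,e_i)$. Their contribution has absolute value $O(\sqrt{N\ln N/(dk)})$, which is at most $1/8$ for large $C$.

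Thus $2H$ is feasible for (3). Given $E$, the quantity $\|UE^\top\|_F^2$ has mean $d\|E\|_F^2$ and variance at most $2d\|E\|_F^4$. It is therefore at most $2dkN$ w.h.p., and $\|W^\star\|_F^2\le8N/(dk)$.

**Step 2: the reverse direction.** Let $\overline u=\frac1N\sum_ju_j$ and $w=W^{\star\top}(u_a-\overline u)$. Averaging the constraints in (3) gives $\langle w,e_a\rangle\ge1-1/N$. W.h.p. $\|U\|^2\le2N$, so the average of $\|w\|^2$ over $a$ is at most
$$\|W^\star\|_F^2\,\|U\|^2/N\le16N/(dk).$$
By Markov's inequality, $k\|w\|^2\le R:=16N/(\delta d)$ with probability at least $1-\delta-o(1)$. Assume this event.

**Step 3: screening and verification.** Look up $T_1=O(R\ln N)$ independent standard Gaussian vectors $x_t$, and give name $i$ the score
$$\frac1{T_1}\sum_t\langle e_i,x_t\rangle\langle u-\overline u,W^\star x_t\rangle .$$
By (G3), for a sufficiently large constant in $T_1$, w.h.p. every score is within $1/4$ of $\langle w,e_i\rangle$. Keep the names that score at least $1/2$. They include $a$, and each satisfies $\langle w,e_i\rangle\ge1/4$.

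Let $n=\lceil65R\rceil$. For large $C$ we have $n\ln N\le k/16$. By (G1) with $\tau=2\sqrt{n\ln N}$ and a union bound, w.h.p. $\|E_S\|\le2\sqrt k$ for every set $S$ of $n$ names. If $n$ names were kept, we would have
$$n/16\le\|E_S^\top w\|^2\le4k\|w\|^2\le4R,$$
which is false. Hence fewer than $n$ names are kept.

For each kept name $i$, look up $W^\star e_i$ and find the description with the largest inner product. By (3), that description is $u_i$, and it equals the question exactly when $i=a$. The total number of lookups is at most $T_1+n=O((N/(\delta d))\ln N)$. ∎
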